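# Timed Games with Bounded Latency Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded window parity objectives ask that a real-time system react within some unspecified time bound. Main, Randour and Sproston solved timed games with these objectives by means of request-response conditions, in which one response settles all pending requests. We study the case where each request needs its own response, so that pending requests wait in FIFO queues of unbounded length. The queues belong to the objective only: they never enable or disable a move. We ask whether the controller can keep waiting times bounded, either on each play or uniformly over all plays.

For one queue, together with any conjunction of direct bounded window parity objectives, both problems are EXPTIME-complete. This holds although the two problems differ and winning may require infinite memory. For any number of queues, the problems coincide and are in EXPTIME if the game is both *sporadic* (boundedly many requests per time unit) and *non-starving* (every queue has a guaranteed minimum service rate). Neither hypothesis can be dropped. Both problems are undecidable for sporadic games with three queues, and for non-starving games with four queues.

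## 1 Introduction

**Real-time systems.** A timed automaton [1] describes a system by a finite control graph and real-valued clocks. When its actions are shared between a controller and an environment, it becomes a *timed game*, and a winning strategy is a correct controller. We use the games of de Alfaro et al. [2], in which the controller cannot win by preventing time from passing.

**The window mechanism.** Window objectives [4] add time bounds to long-run specifications. Main, Randour and Sproston brought them to timed games, first with a given bound [18] and then with a bound that is only required to exist [19]. Their solution of the second case reads odd priorities as requests and smaller even priorities as responses. They show that a controller that can answer every request can do so with finite memory, and hence within a fixed time.

**One response per request.** In that reading, a single response settles all pending requests of its kind. This suits an alarm. It does not suit a server, a switch or a scheduler, where a thousand jobs need a thousand units of service. For such systems, the quantity to bound is the *latency*, the time that a request spends in its queue. This is also the delay studied in network calculus [17].

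Counting requests removes the finiteness on which the window theory rests. A timed game may allow arbitrarily many events in one time unit, so a queue can grow without bound while latency stays small. Moreover, following a request involves two unbounded quantities: the number of requests ahead of it and the number behind it.

**Contributions.** We consider two problems. *Bounded realizability* asks for a strategy under which each play has some latency bound. *Uniform realizability* asks for one bound for all plays. In both, the latency requirement may be conjoined with any number of direct bounded window parity objectives.

1. With one queue, both problems are EXPTIME-complete, with no restriction on the game (Theorems 11 and 13). If a uniform bound exists, then an exponential one does.
2. With any number of queues, the problems coincide and are in EXPTIME for games that are sporadic and non-starving (Theorem 12).
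3. Both problems are undecidable for sporadic games with three queues (Theorem 14) and for non-starving games with four queues (Theorem 15). One clock besides the global clock suffices.

The case of two queues remains open, as does the non-starving case with three.

**Comparison.** The theory in [19] has three notable features: finite memory suffices, bounds that depend on the play can be made uniform, and conjunctions have the same complexity as in untimed games. None of these survives when requests are counted. The first two fail with a single queue (Lemma 1), although the complexity class is unchanged.

The third fails for non-starving games. An untimed game, in which each step takes one time unit, is sporadic. The non-starving problem is thus decidable for untimed games and undecidable for timed games. The reduction cannot rely on testing queues for emptiness, since a bounded backlog is harmless in a non-starving game. It encodes a computation in the *ratio* of two large backlogs.

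**Related work.** Waiting times in untimed request-response games are studied in [15], and average response times in [7]. Bounds that are only required to exist also appear in finitary games on finite and pushdown graphs [5, 6], in parity games with weights [23], and in games with boundedness conditions on counters [3, 13]. Larsen and Zimmermann [16] consider timed games in which the controller's own actions wait in a schedule.

The closest quantitative objective is window mean-payoff [4]. Its windows close when a running sum recovers, which corresponds to serving the *newest* request first. In several dimensions, its bounded variant is shown in [4] to be non-primitive-recursive-hard. Gamarnik [14] proved that stability is undecidable for queueing systems whose policy may depend on which queues are empty. Our arenas have no access to the queues. We credit individual techniques where they are used.

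**Outline.** Section 2 recalls timed games. Section 3 defines latency objectives and reduces them to finite arenas. Sections 4 and 5 give the algorithms for one queue and for several queues. Section 6 proves the lower bounds, and Section 7 compares the settings.

## 2 Preliminaries

**Timed automata.** A timed automaton has a finite set $L$ of locations, an initial location, and finitely many clocks. One clock, the *global clock* $\gamma$, is never reset. Each location has an invariant. Each edge has a guard, an action and a set of clocks to reset. Guards and invariants are conjunctions of comparisons between clocks and integers, written in binary.

A *state* consists of a location and a clock valuation. In the initial state all clocks are zero, and we assume that the invariant holds. A *move* $(\delta,a)$ waits $\delta\ge 0$ time units and then takes an edge with action $a$. A move $(\delta,\bot)$ only waits. A move is enabled if it respects the guard and the invariants. As in [19], an enabled move has a unique successor.

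**Timed games.** A timed game divides the actions between the controller $\mathcal P_1$ ("she") and the environment $\mathcal P_2$ ("he"). At each step, both propose an enabled move that uses one of their own actions or $\bot$. The move with the smaller delay is carried out. In a tie either move may be carried out, and we regard this as a choice of $\mathcal P_2$.

$\mathcal P_1$ is *responsible* for a step if her delay is at most his and her move leads to the next state. $\mathcal P_2$ can always *yield*, by proposing $(\delta,\bot)$ with her delay $\delta$ and letting her move be carried out.

**Winning conditions.** A play is *divergent* if $\gamma$ is unbounded along it, and *convergent* otherwise. An objective is a set $\Psi$ of state sequences. A strategy of $\mathcal P_1$ *wins* $\Psi$ if its divergent outcomes satisfy $\Psi$ and she is responsible for only finitely many steps of each convergent outcome. Outcomes start in the initial state.

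**Regions.** We use the region equivalence of [1] in the form of [19], which always tracks the fractional part of $\gamma$. There are exponentially many regions.

**Window objectives.** Let $p$ assign a vector of priorities to each location. A state sequence is in $\mathsf{DFTW}(p,\lambda)$ if, for every position $i$ and every dimension, there is a position $j\ge i$, less than $\lambda$ time units later, such that the least priority from $i$ to $j$ is even. We set $\mathsf{DBTW}(p)=\bigcup_\lambda\mathsf{DFTW}(p,\lambda)$. These are the generalized direct objectives of [19]. They are trivial when $p$ is constantly zero.

We also use the memoryless determinacy of parity games on finite graphs [12].

## 3 Latency objectives

Section 3.1 defines the objectives. Section 3.2 shows how they differ from window objectives, and Section 3.3 eliminates the clocks.

### 3.1 Objective definitions

A game *with $K$ queues* comes with two functions $\mathsf{rq},\mathsf{rp}\colon L\to\mathbb N^K$, written in binary. The queues are initially empty. A step that enters a location $\ell$ from a different location first appends $\mathsf{rq}_j(\ell)$ requests to each queue $j$. It then issues $\mathsf{rp}_j(\ell)$ responses on that queue. A response removes the oldest pending request, and is lost if there is none. Other steps leave the queues unchanged.

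The *backlog* of a queue is its length. The *latency* of a request is the time until its removal, and is infinite if it is never removed. The *fixed latency objective* $\mathsf{FL}(\lambda)$ requires all latencies to be less than $\lambda$. The *bounded latency objective* is $\mathsf{BL}=\bigcup_\lambda\mathsf{FL}(\lambda)$.

Given a game with queues and a priority function $p$, we consider two questions.

- **Bounded realizability:** does $\mathcal P_1$ win $\mathsf{BL}\cap\mathsf{DBTW}(p)$?
- **Uniform realizability:** is there a $\lambda$ such that $\mathcal P_1$ wins $\mathsf{FL}(\lambda)\cap\mathsf{DFTW}(p,\lambda)$?

A game is *sporadic* if, for some $c$, no play issues more than $c$ requests in a time interval of length one. It is *non-starving* if, for some $c$, every part of a play that lasts at least $c$ time units issues a response on every queue.

### 3.2 Relationships between objectives

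Our examples and reductions use games of the following form, with one clock besides $\gamma$.

- Each location has a *duration* $d\in\{0,1\}$. Its invariant bounds the clock by $d$. Its outgoing edges require the clock to equal $d$ and reset it.
- The edges leaving a location have pairwise distinct targets, all different from that location.
- Either all these edges belong to $\mathcal P_1$, and she chooses among them, or exactly one does. In the second case $\mathcal P_2$ chooses, since he can yield or override her move with one of his edges.

$\mathcal P_2$ may also stall with delay moves. If $\mathcal P_1$ always proposes an edge, she is not responsible for the steps in which he stalls or overrides her.

A *burst* is a cycle of two locations of duration $0$ that issues requests and whose edges belong to $\mathcal P_2$. It lets him issue any number of requests at one instant. If he stays in it forever, then $\mathcal P_1$ wins.

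**Lemma 1.** *There is a game with one queue in which $\mathcal P_1$ wins $\mathsf{BL}$ but wins no $\mathsf{FL}(\lambda)$. There is also one in which she wins $\mathsf{FL}(1)$ but no finite-memory strategy wins $\mathsf{BL}$.*

*Proof.* The first game starts with a burst, after which every time unit brings one request and one response. After a burst of size $N$, all later requests wait $N$ time units.

The second game repeats three stages: a burst, a cycle of duration $0$ that issues one response and that $\mathcal P_1$ may repeat at will, and a wait of one time unit. She wins $\mathsf{FL}(1)$ by emptying the queue each time.

Now take a strategy with $m$ memory states, and let $\mathcal P_2$ yield outside the bursts. If the strategy does not leave the response cycle within $m$ iterations, it never does, and it loses. Otherwise, bursts of size $m+1$ make the latency unbounded. ∎

### 3.3 Reduction to a finite arena

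An *arena* is a finite graph $(V,E)$ without dead ends, whose vertices are divided between the players. Each edge $e$ carries vectors $a(e)$ and $r(e)$ of requests and responses. It may also be marked as a *tick*, as a *blame* edge and as a *closing* edge.

A *configuration* $(v,b)$ consists of a vertex and a vector of backlogs. An edge $e=(v,v')$ leads from $(v,b)$ to $(v',\max(0,b+a(e)-r(e)))$. Along a path $e_1e_2\cdots$, we write $b_i$ for the backlog at position $i$, that is, after $i$ edges.

For $\lambda\ge1$, a path is *$\lambda$-timely* if every factor $e_{i+1}\cdots e_m$ with at least $\lambda$ ticks contains a closing edge and at least $b_i$ responses, componentwise. The second condition says that all requests pending at position $i$ have been removed by position $m$.

An infinite path is *fair* if it has infinitely many ticks or finitely many blame edges. Let $\mathsf{Good}(\lambda)$ be the set of fair $\lambda$-timely paths, and let $\mathsf{Good}=\bigcup_\lambda\mathsf{Good}(\lambda)$. We use three properties.

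- **(T1)** Lowering the initial backlog preserves $\lambda$-timeliness.
- **(T2)** Factors and suffixes of $\lambda$-timely paths are $\lambda$-timely.
- **(T3)** A finite $\lambda$-timely path, followed by one edge and then by a $\lambda'$-timely path, is $(\lambda+\lambda')$-timely.

The first two are immediate. For (T3), let the last part start at position $m$. A factor that starts at $i<m$ and has $\lambda+\lambda'$ ticks has either $\lambda$ ticks in the first part or $\lambda'$ ticks in the last. In the latter case, use that $b_i$ is at most $b_m$ plus the responses between $i$ and $m$.

By (T2) and (T3), a path is in $\mathsf{Good}$ if and only if any one of its suffixes is.

The next lemma follows the region constructions of [2, 8]. The shortening of delays is taken from [19].

**Lemma 2.** *From a game with queues and a priority function, one can compute in exponential time an arena and a vertex $v_0$ with the following properties.*

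1. *Bounded realizability holds if and only if $\mathcal P_1$ wins $\mathsf{Good}$ from $(v_0,0)$.*
2. *Uniform realizability holds if and only if she wins some $\mathsf{Good}(\lambda)$ from $(v_0,0)$. In that case the bound $2\lambda+1$ works in the timed game.*

*Every path from $v_0$ carries the labels of a play in which each step lasts at most one time unit, and in which the ticks are the steps that increase $\lfloor\gamma\rfloor$.*

*Proof.* Call a move *short* if its delay is at most $\delta^*=\lfloor\gamma\rfloor+1-\gamma$. We first show that $\mathcal P_1$ needs only short moves.

Given a winning strategy, she maintains one of its outcomes as a shadow play, and she replaces each long move by $(\delta^*,\bot)$. If the move of $\mathcal P_2$ is carried out, it is also carried out in the shadow play. Otherwise she imagines that he played $(\delta^*,\bot)$. The two plays have the same states. She is responsible for a modified step only if it increases $\lfloor\gamma\rfloor$, which happens finitely often in a convergent play. So the new strategy also wins.

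Next we add a monitor for the windows. In each dimension, it records the least priority of the current window. It closes the window as soon as this priority is even, and opens a new one at the next position. The priority at the closing position is then even and is the least in the window, so it serves every position of the window. A step is *closing* if, with it, every dimension has closed a window since the previous closing step. The monitor has exponentially many states.

The *result* of a step consists of the next region, whether $\lfloor\gamma\rfloor$ increases (a tick), and whether $\mathcal P_1$ is responsible (blame). For two equivalent states, there is an increasing bijection between their short delays that preserves regions. Whether two moves with the same delay have the same successor also depends only on the region reached by that delay. Hence each short move in one state has a counterpart in the other with the same set of possible results.

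The vertices of $\mathcal P_1$ are the pairs of a region and a monitor state. From such a vertex she chooses, by an unlabelled edge, the set of results of some short move. Then $\mathcal P_2$ chooses one of these results, by an edge that carries the labels of the step. The sets are computed by listing actions and successor regions up to the next integer value of $\gamma$. Matching moves step by step translates strategies in both directions and preserves the labels of outcomes.

It remains to compare the objectives. A factor with $\lambda+2$ ticks lasts more than $\lambda+1$ time units. Hence a divergent play in $\mathsf{FL}(\lambda)\cap\mathsf{DFTW}(p,\lambda)$ is $(\lambda+2)$-timely. Conversely, in a divergent $\lambda$-timely play, latencies are at most $\lambda$, and every position is followed by two closing steps within time $2\lambda$. Such a play satisfies both objectives with bound $2\lambda+1$. A convergent play is $\lambda$-timely for all large $\lambda$. This proves the first claim and the "if" part of the second.

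For the "only if" part, let $\mathcal P_2$ yield forever after any finite outcome of a winning strategy. The resulting play must diverge. By (T2), all finite outcomes are therefore $(\lambda+2)$-timely, and so are all infinite ones. ∎

## 4 Solving timed games with one queue

Throughout this section we fix an arena with one queue and $n$ vertices. Let $W\ge1$ bound all $a(e)$ and $r(e)$, and put $w(e)=a(e)-r(e)$.

The backlog may have to be unbounded, so we cannot simply store it in the vertex. We show that a winning strategy needs to distinguish only two kinds of vertices: those where any backlog is acceptable, and those where it keeps the backlog small. Section 4.1 develops this for reachability games. Section 4.2 solves the uniform problem, and Section 4.3 solves the bounded one.

### 4.1 Reachability with thresholds

A *threshold* is a function $t\colon V\to\{-1,0,1,\dots\}\cup\{\infty\}$. We identify it with the set of configurations $(v,b)$ such that $b\le t(v)$. In all our games a smaller backlog is at least as good for $\mathcal P_1$, so winning sets are thresholds.

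A threshold is *$B$-small* if its finite values are at most $B$. We obtain $\lfloor t\rfloor_B$ from $t$ by lowering to $B$ every *finite* value above $B$.

Fix a set $F\subseteq E$ and a threshold $t$. The game $\mathsf{Reach}(F,t,k)$ stops after the first edge of $F$. Player $\mathcal P_1$ wins if at most $k$ ticks occur on edges outside $F$ and one of the following holds:

- the play stops in $t$;
- the play never stops and has finitely many blame edges.

Let $R^k_F(t)$, or just $R^k$, be its winning set, and let $R^{-1}=-1$.

For a second threshold $s$, the *unit game* stops after the first edge that is in $F$ or is a tick. It must stop in $t$ if that edge is in $F$, and in $s$ otherwise. A play that never stops is won if it has finitely many blame edges. Let $U(t,s)$ be its winning set. Then
$$R^k=U(t,R^{k-1}).$$

Let $\mathsf{Safe}(x)$ be the winning set of the variant of the unit game that also stops after any other blame edge, where it must be in $x$, and in which all infinite plays are won. This is a safety game. An edge that does not stop it is called *plain*.

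The threshold $U(t,s)$ is the least fixed point of $\mathsf{Safe}$. Indeed, the transfinite iterates of $\mathsf{Safe}$ from $-1$ are winning, by induction. Conversely, suppose that $\mathsf{Safe}(x)\le x$. From outside $x$, player $\mathcal P_2$ can force a losing stop or a blame edge that leads outside $x$, and he wins by repeating this.

The first lemma says that, within one time unit, a sufficiently large backlog is no better than an arbitrary one. The idea is to carry one extra request until there is room for it.

**Lemma 3.** *If $t$ and $s$ are $B$-small, with $B\ge0$, then $U(t,s)$ is $(B+nW)$-small. It can be computed in time polynomial in $|E|$, $W$ and $B$.*

*Proof.* Let $u=U(t,s)$, and suppose that some finite value of $u$ exceeds $B+nW$. Since $u$ has at most $n$ values, there is an interval $(g,g+W]$, with $g\ge B$, that lies below this value and contains no value of $u$. Call $(v,b)$ *tight* if $b=u(v)>g+W$.

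Take a tight configuration $(v,b)$. From $(v,b+1)$, let $\mathcal P_1$ copy a winning strategy from $(v,b)$ for as long as the shadow play is tight. An edge from a tight configuration leads to a shadow configuration $(v',b')$ with $b'>g$, while the real backlog is $b'+1$. There are three cases.

- The edge stops the game. The relevant threshold is at least $b'>B$, so it is infinite and she wins.
- The game continues and $b'<u(v')$. She switches to a winning strategy from $(v',b'+1)$.
- The game continues and $b'=u(v')$. By the choice of $g$, the shadow play is still tight.

If the shadow play is tight forever, there are finitely many blame edges. Thus $(v,b+1)$ is winning, a contradiction.

To compute $u$, start from $x_0=-1$. Obtain $x_{i+1}$ from $\mathsf{Safe}(x_i)$ by raising every value above $B+nW$ to $\infty$. The sequence is non-decreasing, and it stays below $u$ by the first claim. Within $n(B+nW+2)$ steps it reaches some $x$ with $\mathsf{Safe}(x)\le x$. Hence $x=u$.

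It remains to compute $\mathsf{Safe}(x_i)$. If $\mathcal P_2$ can force a stop at a finite threshold, he can do so within $n$ steps. From a backlog above $B+2nW$, therefore, $\mathcal P_1$ wins exactly when she can avoid all such stops. This is a safety game on $V$. The remaining configurations form a finite safety game of polynomial size. ∎

We now show that the backlog need never rise much, except where its value is irrelevant. The bound does not depend on $k$.

Consider a position with vertex $v'$ in a play of $\mathsf{Reach}(F,t,k)$. If the play stops there, call the position *free* when $t(v')=\infty$. Otherwise, call it free when $R^{k-j}(v')=\infty$, where $j$ is the number of ticks so far.

**Lemma 4.** *From every $(v,b)\in R^k$, player $\mathcal P_1$ has a winning strategy whose outcomes satisfy*
$$b_m\le b_i+nW\qquad\text{whenever } i\le m \text{ and position } m \text{ is not free.}$$
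*If $R^k(v)=\infty$, she can also ensure that $b_m\le nW$ at every position $m$ that is not free.*

*Proof.* We use ranks in the style of [12]. For $0\le j\le k$, let $\mathsf{Safe}_j$ be the operator of the unit game with $s=R^{j-1}$. For ordinals $\alpha$, put
$$x_{j,\alpha}=\mathsf{Safe}_j\Big(\sup_{\beta<\alpha}x_{j,\beta}\Big).$$
The union of these sets over $\alpha$ is $R^j$. The *rank* of a configuration of $R^k$ is the lexicographically least pair $\rho=(j,\alpha)$ such that $x_\rho$ contains it. At a fixed vertex, the rank is non-decreasing in the backlog.

From a configuration of $x_\rho$, player $\mathcal P_1$ can ensure that the next edge is one of the following:

- an edge of $F$ leading into $t$;
- another tick leading into $R^{j-1}$;
- another blame edge leading into some $x_{j,\beta}$ with $\beta<\alpha$;
- a plain edge leading into $x_\rho$.

An edge that is suitable for one backlog is suitable for all smaller ones, and there are finitely many edges. At each of her vertices $v'$ with $x_\rho(v')\ge0$, we can therefore fix one edge that is suitable for all backlogs up to $x_\rho(v')$. At the vertices of $\mathcal P_2$, every edge has this property. In particular, every plain edge $e=(v',v'')$ used at rank $\rho$ satisfies
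$$x_\rho(v')+w(e)\le x_\rho(v'').\tag{1}$$

*The strategy.* Let $N\ge1$ exceed all finite values of $t,R^0,\dots,R^k$. Player $\mathcal P_1$ chooses these edges according to the rank of an imagined configuration. Its backlog is either the real one, or the real one plus $N$ phantom requests. She manages the phantoms as follows.

- Before a step from a vertex $v'$ at rank $\rho$, she adds them if they are absent and $x_\rho(v')=\infty$. This does not change the rank.
- After a step that leaves the real queue empty, she discards them. This does not increase the rank.
- If $R^k(v)=\infty$, she starts with them present.

The rank never increases. It decreases at every blame edge and tick that does not stop the game, and such ticks decrease its first component. The real backlog never exceeds the imagined one. Hence the strategy wins.

*The bound.* Let position $m$ be not free, and assume $b_m>0$ and $i<m$. The edge $e_m$ was taken without phantoms, since otherwise the imagined backlog would be at least $N$ and the position would be free.

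Let $h$ be the last position in $[i,m)$ with an empty queue, or $h=i$ if there is none. Phantoms disappear only at an empty queue, so none of $e_{h+1},\dots,e_m$ was taken with phantoms. On these edges the backlog changes by exactly $w$.

Suppose that two positions in $[h,m)$ have the same vertex $v'$. If the rank decreased between them, so did the backlog. If the rank stayed equal to $\rho$, then all edges between them are plain, and $x_\rho(v')$ is finite. Summing (1) shows that the backlog did not increase. Removing such cycles leaves at most $n$ edges. Therefore $b_m\le b_h+nW\le b_i+nW$.

Finally, if she starts with phantoms, then the queue has been empty at or before every position that is not free. This gives the second claim. ∎

Define $S_F(t)=\max_k\lfloor R^k_F(t)\rfloor_B$. Its value is $\infty$ only where a *single* $k$ works for all backlogs.

**Lemma 5.** *If $t$ is $B$-small, then $S_F(t)$ can be computed in time polynomial in $|E|$, $W$ and $B$. The maximum is attained at $k=n(B+nW+2)$.*

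*Proof.* Put $s_{-1}=-1$ and $s_k=\lfloor U(t,s_{k-1})\rfloor_{B+nW}$. By Lemma 3, each term is computable in polynomial time. The sequence is non-decreasing, is constant from $k=n(B+nW+2)$ on, and satisfies $s_k\le R^k$. It therefore suffices to prove $\lfloor R^k\rfloor_B\le s_k$. We use strong induction on $k$.

Take $(v,b)\in\lfloor R^k\rfloor_B$ and the strategy of Lemma 4. Every position of an outcome is free or has backlog at most $B+nW$. We claim that the configuration after the $j$-th tick outside $F$ lies in $s_{k-j}$, and prove this for $j=k,k-1,\dots,1$.

From that configuration, the strategy wins the unit game with thresholds $t$ and $s_{k-j-1}$. For $j=k$ this is because no further tick outside $F$ occurs, and for $j<k$ it follows from the claim for $j+1$. If the backlog is at most $B+nW$, the configuration is thus in $s_{k-j}$. Otherwise the position is free, so $R^{k-j}$ is infinite at its vertex. By the induction on $k$, so is $s_{k-j}$.

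The claim gives $(v,b)\in U(t,s_{k-1})$. This holds for every $b\le\lfloor R^k\rfloor_B(v)$, so $\lfloor R^k\rfloor_B\le s_k$. ∎

### 4.2 Uniform bounds

A small backlog is cleared in bounded time if responses recur regularly. An arbitrary backlog requires the ability to produce arbitrarily many responses in bounded time. The following definition captures both.

A threshold $t$ is a *certificate* if it satisfies two conditions.

- **(C1)** Let $H=t^{-1}(\infty)$. From every vertex of $H$, player $\mathcal P_1$ can keep the play in $H$, ensure finitely many ticks, and ensure either finitely many blame edges or infinitely many responses.
- **(C2)** For some $k$, we have $t\le R^k_F(t)$ when $F$ is the set of ticks and when $F$ is the set of closing edges. When $F$ is the set of edges with a response, we have $t\le\max(0,R^k_F(t))$.

Condition (C1) is a parity game with a constant number of priorities. It does not mention the backlog.

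**Lemma 6.** *$\mathcal P_1$ wins some $\mathsf{Good}(\lambda)$ from a configuration if and only if it lies in a certificate. If the certificate is $B$-small, with $B\ge1$, then $\lambda=(B+1)(n+3k+3)+1$ suffices.*

*Proof.* Let $t$ be the winning set of $\mathsf{Good}(\lambda)$. We show that it is a certificate. By (T2), the outcomes of winning strategies stay in $t$. Following such a strategy until the first edge of $F$ proves (C2) with $k=\lambda$. For responses, this uses that the initial backlog is at least one.

Suppose that (C1) fails at $v\in H$, and let $\tau$ be a memoryless winning strategy of $\mathcal P_2$ in that parity game. Under $\tau$, no cycle reachable from $v$ inside $H$ has a response and no tick, since $\mathcal P_1$ would win by repeating it. Hence every tick-free path in that part of the graph has at most $n$ edges with responses.

Let $c\ge0$ bound the finite values of $t$, and take $b>c+\lambda(n+1)W$. Play a winning strategy for $\mathsf{Good}(\lambda)$ from $(v,b)$ against $\tau$. Suppose that some edge leaves $H$ or is the $\lambda$-th tick. Up to and including the first such edge, there are at most $\lambda(n+1)W$ responses. If the edge leaves $H$, the backlog exceeds $c$ and the play leaves $t$. If it is the $\lambda$-th tick, the play is not $\lambda$-timely. Both are impossible.

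So the play stays in $H$ and has finitely many ticks. Being fair, it has finitely many blame edges. This contradicts the choice of $\tau$.

Conversely, let $t$ be a $B$-small certificate. Player $\mathcal P_1$ plays in rounds. A round that starts in $(v,b)\in t$ has three phases.

1. If $v\in H$, she follows a memoryless strategy for (C1) until at least $b$ responses have occurred. If $v\notin H$ and $b\ge1$, she uses (C2) to reach a response.
2. She uses (C2) to reach a closing edge.
3. She uses (C2) to reach a tick.

Each completed phase ends in $t$. A phase that never ends has finitely many blame edges, and each completed round has a tick. So all outcomes are fair. The memoryless strategy for (C1) allows no cycle with a tick, and hence at most $n$ ticks. A round therefore has at most $n+3k+3$ ticks.

Consider the requests pending at some position, and the start of the next round. If that round starts in $H$, it removes them all. Otherwise at most $B$ of them remain. Every round that starts with a non-empty queue contains a response, so they are removed within $B$ rounds.

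A factor with $\lambda$ ticks contains the rest of the current round and $B$ complete rounds. It thus contains enough responses and a closing edge. ∎

The finite values of a certificate may initially be as large as the unknown bound $\lambda$ allows. Lemma 4 lets us close the gaps between them.

**Lemma 7.** *If $(v_0,b_0)$ lies in a certificate, then it lies in a $(b_0+n^2W)$-small certificate.*

*Proof.* Among the certificates that contain $(v_0,b_0)$, choose $t$ with the least sum of finite values. Suppose that one of them exceeds $b_0+n^2W$. Then some interval $(g,g+nW]$, with $g\ge b_0$, lies below it and contains no value of $t$.

Obtain $t'$ by subtracting one from every finite value above this interval. The lowered values are at least $g+nW$. The threshold $t'$ contains $(v_0,b_0)$ and satisfies (C1). We show that it satisfies (C2), which contradicts minimality.

Fix $F$ and $(v,b)\in t'$, with $b\ge1$ if $F$ is the set of response edges. We modify the winning strategy for $t$ so that it stops in $t'$. Only stops at vertices with a lowered value matter, and these positions are not free.

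If $t(v)\le g$, use Lemma 4 from $(v,b)$. The backlog at such a stop is at most $g+nW$.

If $t(v)>g$, then $b+1\le t(v)$. Copy the strategy of Lemma 4 from $(v,b+1)$. If the shadow queue is never empty, the real backlog is always one less than the shadow backlog, so the play stops in $t'$. If the shadow queue is empty at some point, its backlog at such a stop is at most $nW$, and so is the real backlog. ∎

**Lemma 8.** *One can decide in time polynomial in $|E|$, $W$ and $b_0$ whether $\mathcal P_1$ wins some $\mathsf{Good}(\lambda)$ from $(v_0,b_0)$. If she does, then a $\lambda$ polynomial in these quantities suffices.*

*Proof.* Let $B=b_0+n^2W$. Start with $t=\infty$ everywhere. Repeatedly replace $t$ by the pointwise minimum of:

- $t$ itself;
- $S_F(t)$, for the ticks and for the closing edges;
- $\max(0,S_F(t))$, for the response edges;
- the threshold that is $\infty$ at the vertices of $H=t^{-1}(\infty)$ from which $\mathcal P_1$ wins the game in (C1), and $B$ elsewhere.

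This operator is monotone and fixes every $B$-small certificate, so all such certificates stay below $t$. After at most $n(B+2)$ changes, $t$ is a fixed point, and hence a certificate. Each iteration takes polynomial time by Lemma 5.

By Lemmas 6 and 7, the answer is positive exactly when $(v_0,b_0)\in t$. Lemmas 5 and 6 bound $\lambda$. ∎

### 4.3 Bounds that depend on the play

When the bound may depend on the play, $\mathcal P_1$ can afford to revise it finitely many times. We add winning vertices in layers, as in the algorithms of [6, 19]. The next lemma lets us recognize a vertex that is winning for every backlog by testing a single backlog.

**Lemma 9.** *The winning set of $\mathsf{Good}$ is $nW$-small.*

*Proof.* Repeat the first argument of Lemma 3 with $B=0$ and no stopping edges. Switching to another winning strategy is sound because $\mathsf{Good}$ does not depend on finite prefixes.

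Suppose that the shadow play is tight forever. It is fair and $\lambda$-timely for some $\lambda$, its queue is never empty, and the real backlog is always one larger. A factor with $2\lambda$ ticks splits into two factors with $\lambda$ ticks each. The first has enough responses for the initial shadow backlog, and the second has at least one more. The real play is therefore in $\mathsf{Good}(2\lambda)$. ∎

**Lemma 10.** *One can decide in time polynomial in $|E|$ and $W$ whether $\mathcal P_1$ wins $\mathsf{Good}$ from $(v_0,0)$.*

*Proof.* For $Z\subseteq V$, modify the arena by replacing the outgoing edges of each vertex of $Z$ with one unlabelled self-loop. Let $X_Z$ be the set of configurations from which $\mathcal P_1$ wins some $\mathsf{Good}(\lambda)$ in the modified arena. It contains $Z\times\mathbb N$, and Lemma 8 decides membership in it.

Start with $Z=\emptyset$. As long as some $v\notin Z$ satisfies $(v,nW+1)\in X_Z$, add $v$ to $Z$. We claim that the final $X_Z$ is the winning set of $\mathsf{Good}$.

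Suppose that every configuration in $Z\times\mathbb N$ is winning for $\mathsf{Good}$. Then so is every configuration in $X_Z$, since $\mathcal P_1$ can switch strategies upon reaching $Z$. By Lemma 9, the next vertex added to $Z$ is winning for every backlog. By induction, the final $X_Z$ consists of winning configurations.

For the converse, note that the final $X_Z$ has only finitely many configurations outside $Z\times\mathbb N$. Hence one bound $\lambda_0$ works for all of $X_Z$.

Fix a configuration outside $X_Z$, a strategy $\sigma$ and a number $\lambda$. Then $\sigma$ has an outcome avoiding $X_Z$ that is either infinite and unfair, or finite and not $\lambda$-timely. Otherwise, following $\sigma$ until $X_Z$ and then switching would win $\mathsf{Good}(\lambda+\lambda_0)$ in the modified arena, by (T3).

Apply this for $\lambda=1,2,\dots$, each time continuing from the end of the previous finite outcome. We obtain an outcome of $\sigma$ that is unfair or is $\lambda$-timely for no $\lambda$. So $\sigma$ does not win $\mathsf{Good}$. ∎

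In the arena of Lemma 2, both $|E|$ and $W$ are at most exponential in the size of the input. Lemmas 8 and 10 give the following.

**Theorem 11.** *For timed games with one queue and any multi-dimensional priority function, bounded and uniform realizability are in EXPTIME. If a uniform bound exists, there is one that is at most exponential in the size of the input.*

## 5 Solving timed games with several queues

In a sporadic game, bounded latency implies bounded backlog. In a non-starving game, the converse holds. Under both hypotheses we can therefore use energy games.

A *multi-energy parity game* is a finite parity game whose edges carry vectors in $\mathbb Z^K$. Player $\mathcal P_1$ wins it *with some credit* if, for some $c$, she can enforce the parity condition while keeping all partial sums at least $-c$ in every dimension. We use two results.

- If she wins with some credit, she does so with finite memory. Otherwise, $\mathcal P_2$ has a single memoryless strategy that defeats every credit [9].
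- The winner can be found in time $(nW)^{\mathrm{poly}(K,d)}$, where $n$ is the number of vertices, $W$ bounds the weights and $d$ is the number of priorities [10].

**Theorem 12.** *For timed games that are sporadic and non-starving, with any number of queues and any priority function, bounded and uniform realizability coincide and are in EXPTIME.*

*Proof.* Give each edge $e$ of the arena of Lemma 2 the vector $r(e)-a(e)$. Require that either ticks and closing edges both occur infinitely often, or ticks and blame edges both occur finitely often. With one additional bit in each vertex, this is a parity condition with three priorities. By [10], the resulting game can be solved in exponential time.

Suppose that $\mathcal P_1$ wins $\mathsf{Good}$. Every outcome satisfies the parity condition and is $\lambda$-timely for some $\lambda$. Each pending request was then issued fewer than $\lambda$ ticks ago. As the game is sporadic, the backlogs along this outcome are bounded, so its partial sums are bounded below. No strategy of $\mathcal P_2$ can thus defeat every credit. By [9], $\mathcal P_1$ wins with some credit.

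Now suppose that she wins with some credit. Take a finite-memory winning strategy, and let $m$ be the number of vertices in its product with the game. Every reachable cycle of the product has a non-negative sum in each dimension. On every factor of an outcome, requests therefore exceed responses by at most $mW$, and so all backlogs are at most $mW$.

By the parity condition, outcomes are fair, and every reachable cycle with a tick has a closing edge. As the game is non-starving, a fixed number of ticks guarantees $mW$ responses on each queue. The strategy thus wins $\mathsf{Good}(\lambda)$ for a single $\lambda$. ∎

## 6 Lower bounds and undecidability

All reductions in this section use the constant priority function $0$.

Realizability of safety objectives in timed games is EXPTIME-hard; see [19, Section 6]. We may assume that the initial location is safe. Let each unsafe location issue one request, and let there be no responses. A safe play then satisfies $\mathsf{FL}(1)$, and an unsafe play violates $\mathsf{BL}$. With Theorem 11, we obtain the following.

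**Theorem 13.** *For timed games with one queue, bounded and uniform realizability are EXPTIME-complete.*

The remaining reductions start from deterministic two-counter machines [21], with both counters initially zero. An instruction increments a counter, halts, or tests a counter and decrements it if it is positive. Halting is undecidable. So is boundedness of the counters, because a bounded run either halts or repeats a configuration.

The games have the form described in Section 3.2. In the strategies below, $\mathcal P_1$ always proposes an edge, so she wins if $\mathcal P_2$ stalls forever. Player $\mathcal P_2$ yields unless he wants to take an edge of his own, so she loses if she stalls or loops forever without letting time diverge.

### 6.1 Sporadic games

If service can be withheld forever, $\mathcal P_2$ can check that a queue is empty. The only way left to cheat is to serve an empty queue. We make this costly with a budget counter, as in the undecidability proofs for reset nets and lossy machines [11, 20].

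**Theorem 14.** *Bounded and uniform realizability are undecidable for sporadic games with three queues and one clock besides the global clock.*

*Proof.* The queues are $C_1$, $C_2$ and $D$, and all locations have duration $1$. There are two traps, which cannot be left. Trap $i$ issues no requests and never serves $C_i$. It issues one response per time unit on each other queue.

Outside the traps, each location issues one request and one response on every queue. Some locations also perform a *transfer* from one queue to another, by issuing one more response on the first and one more request on the second. The game is sporadic.

The machine is simulated as follows.

- An increment of counter $i$ is a transfer from $D$ to $C_i$.
- At a test of counter $i$, player $\mathcal P_1$ chooses a branch. The positive branch is a transfer from $C_i$ to $D$. On the zero branch, $\mathcal P_2$ may enter trap $i$.
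- The halting instruction repeats forever.
- Before any instruction, $\mathcal P_2$ may order a *restart*. Then $\mathcal P_1$ makes as many transfers from $C_1$ and $C_2$ to $D$ as she wishes. After that, $\mathcal P_2$ may enter either trap. If he does not, the simulation starts again from the first instruction.

Outside the traps, the total backlog never decreases. It increases exactly when a transfer has an empty source.

Suppose that the sum of the counters is bounded by $c$. Player $\mathcal P_1$ simulates faithfully, and empties $C_1$ and $C_2$ at each restart with no superfluous transfers. The total backlog grows only when $D$ is empty, so it never exceeds $c$. Every queue is served in each time unit, except for $C_i$ in trap $i$, where it is empty. Hence she wins $\mathsf{FL}(c+1)$.

Suppose that the counters are unbounded. Player $\mathcal P_2$ enters trap $i$ whenever he can do so with $C_i$ non-empty, and then a request is never served. Otherwise, he waits until the total backlog increases, orders a restart, and repeats.

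As long as the total does not increase, the simulation is faithful, so an increase must come. A restart that never ends also makes the total unbounded. Since each queue gets at most two responses per time unit, latency is unbounded. Hence $\mathcal P_1$ does not win $\mathsf{BL}$. ∎

### 6.2 Non-starving games

In a non-starving game, $\mathcal P_2$ can only check that a backlog is not too large. Player $\mathcal P_1$ may leave behind any bounded number of requests, and she chooses the bound. Counter values therefore cannot be stored as backlogs.

Instead, we start with two large equal backlogs and scale them by $\alpha$ and $1/\alpha$, where $\alpha=2^{c_1}3^{c_2}$ encodes the counters. The environment may challenge a step of the simulation. The controller can then bring $\alpha$ back to $1$ exactly when she was honest. This pattern of challenge and repair is familiar from robot games [22].

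If $\alpha\ne1$, one of the two backlogs has grown by a factor greater than one, which outweighs bounded additive errors. A further queue limits the number of scaling steps, so that this factor cannot be made arbitrarily close to one.

**Theorem 15.** *Bounded and uniform realizability are undecidable for non-starving games with four queues and one clock besides the global clock.*

*Proof.* The queues are $X$, $Y$, $Z$ and $U$. All locations have duration $0$, except for the waiting location in an audit. We use four gadgets.

- $\mathsf{Audit}(Q)$. Player $\mathcal P_1$ repeats at will a step with one response on each queue other than $Q$. Then one time unit passes, and one response is issued on every queue. Player $\mathcal P_2$ either repeats this wait or starts a new session, as defined below.
- $\mathsf{Drain}(Q,m,e)$, where $e$ is a list of requests on other queues. Player $\mathcal P_1$ repeats at will a step with $m$ responses on $Q$ and the requests $e$. Then $m$ more responses are issued on $Q$, and $\mathcal P_2$ may start $\mathsf{Audit}(Q)$.
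- $\mathsf{Mul}(Q,l/m)$, for $l/m\in\{2/1,3/1,1/2,1/3\}$. This is $\mathsf{Drain}(Q,m,\,l\text{ requests on }U)$ followed by $\mathsf{Drain}(U,1,\text{ one request on }Q)$.
- $\mathsf{Scale}(\beta)$. One request is issued on $Z$, and $\mathcal P_2$ may start $\mathsf{Audit}(Z)$. Then come $\mathsf{Mul}(X,\beta)$ and $\mathsf{Mul}(Y,1/\beta)$.

The game is a sequence of *sessions*. A session begins with a step that has one response on every queue, which $\mathcal P_1$ repeats at will. Next, $\mathcal P_2$ issues a burst with equally many requests on $X$ and $Y$. A sequence of *trials* follows. Before each trial, $\mathcal P_1$ may instead end the session by starting $\mathsf{Audit}(X)$.

Let $p_1=2$ and $p_2=3$. A trial has three stages.

1. *Simulation.* The machine is followed from its first instruction. An increment of counter $i$ is $\mathsf{Scale}(p_i)$. At a test of counter $i$, player $\mathcal P_1$ either takes the zero branch, or takes the positive branch and performs $\mathsf{Scale}(1/p_i)$. After either branch, $\mathcal P_2$ may challenge her. The stage ends at a challenge or at the halting instruction.
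2. *Repair.* Player $\mathcal P_1$ performs any sequence of scalings with permitted factors. After a challenge on counter $i$, the factors $p_{3-i}$ and $1/p_{3-i}$ are permitted. If the challenged branch was the positive one, $1/p_i$ is permitted too. After halting, all four factors are permitted.
3. *Selection.* Player $\mathcal P_2$ selects $Q\in\{X,Y\}$. Player $\mathcal P_1$ repeats at will a step with one response on $Z$ and one on the unselected queue. One response is then issued on $Q$. The trial ends with $\mathsf{Drain}(Q,1,\text{ one request on }U)$ and $\mathsf{Drain}(U,1,\text{ one request on each of }X,Y)$.

Time passes only in audits, where every time unit is followed by a response on every queue. The game is therefore non-starving. We show that uniform realizability holds if the machine halts, and that bounded realizability fails otherwise.

*The machine halts.* Let it do so in $T$ steps. Whenever $\mathcal P_1$ can repeat a step that has only responses, she empties the queues concerned. In $\mathsf{Drain}(Q,m,e)$ with backlog $b$, she makes $\lfloor b/m\rfloor$ repetitions. This leaves $Q$ empty when it can be audited. Thus $\mathsf{Mul}(Q,\beta)$ turns a backlog $b$ into at most $\beta b$, and leaves $U$ empty.

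She simulates faithfully. The product of the factors used is then $2^{c_1}3^{c_2}$, where $c_1,c_2$ are the current counter values. However the simulation ends, the permitted factors let her bring this product to $1$. She does so with at most $2T$ scalings in the whole trial.

Each trial starts with $U$ and $Z$ empty and with equal backlogs $N$ in $X$ and $Y$. If $N=0$, she ends the session. Otherwise, both backlogs are at most $N$ after the repair. After the selection they are equal and at most $N-1$. So every session reaches an audit, unless $\mathcal P_2$ stalls or stays in the burst forever, in which case she wins.

When time starts to pass in an audit, all queues are empty, except that an audited $Z$ holds at most $2T$ requests. These are removed within $2T$ time units, either by the audit or at the start of the next session. Hence she wins $\mathsf{FL}(2T+1)$.

*The machine does not halt.* In session number $B\ge1$, player $\mathcal P_2$ sets
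$$\eta=3^B(4B+4),\qquad N=3^B(\eta+2B+3),$$
and issues a burst of size $N$. He starts an audit exactly when the queue that he may audit holds more than $B$ requests. In each trial, he challenges the first branch that deviates from the run of the machine.

We claim that, as long as he starts no audit, every trial ends with at least $N$ requests in each of $X$ and $Y$. Consider a trial that starts with at least $N$ requests in each and is completed without an audit.

A gadget $\mathsf{Drain}(Q,m,e)$ that starts with backlog $b$ and is not audited makes at least $(b-B)/m-1$ repetitions. Hence $\mathsf{Mul}(Q,l/m)$ turns a backlog $b$ into at least
$$l\Big(\frac{b-B}{m}-1\Big)-B-1\ \ge\ \frac lm\,b-(4B+4).$$

The queue $Z$ gets no responses during the simulation and the repair, so the trial has at most $B$ scalings. Let $\alpha$ be the product of their factors. Each factor and its inverse are at most $3$. After the repair, the backlogs of $X$ and $Y$ are therefore at least $\alpha N-\eta$ and $N/\alpha-\eta$, respectively.

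Since the machine does not halt, the simulation ended with a justified challenge on some counter $i$. After a false zero branch, the exponent of $p_i$ is positive, and the repair cannot change it. After a false positive branch, it is $-1$, and the repair can only lower it. In both cases $\alpha\ne1$. As $\alpha$ is a quotient of positive integers that are at most $3^B$,
$$\max(\alpha,1/\alpha)\ge1+3^{-B}.$$

Player $\mathcal P_2$ selects the longer of the two queues. After the selection, each of $X$ and $Y$ holds at least
$$(1+3^{-B})N-\eta-1-2(B+1)=N$$
requests. This proves the claim.

If the session never reaches the waiting location, the play is convergent and $\mathcal P_1$ is responsible for infinitely many steps. Otherwise, the audited queue holds more than $B$ requests. This is so by definition if $\mathcal P_2$ started the audit, and by the claim if $\mathcal P_1$ did. He waits $B+1$ time units, so some request has latency greater than $B$. He then starts session $B+1$. Hence no strategy wins $\mathsf{BL}$. ∎

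## 7 Comparing window and latency objectives

Table 1 collects the results. Each entry applies to both bounded and uniform realizability.

| Queues | Restriction on the game | Complexity |
|---|---|---|
| None (windows only) [19] | none | EXPTIME-complete |
| One | none | **EXPTIME-complete** |
| Any number | sporadic and non-starving | **in EXPTIME** |
| Three | sporadic | **undecidable** |
| Four | non-starving | **undecidable** |

*Table 1. Realizability of latency objectives in conjunction with direct window parity objectives. Bold entries are proved here.*

Adding one queue to the objectives of [19] leaves the complexity class unchanged, but changes the reason for decidability. For windows, a time bound comes from the finite memory of a winning strategy. With a queue, no such strategy need exist, and the bound comes from a small certificate.

This argument depends on backlogs being totally ordered. In Lemma 4, a decrease in rank at a repeated vertex implies a decrease in backlog. With several queues, progress on one queue can be paid for on another, and the reductions of Section 6 exploit such exchanges. We do not know whether two queues already suffice for undecidability, or whether three suffice in non-starving games.
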